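# Consistent Diffusion Meets Fourier: A Short Proof that Training with Noisy Data Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Dimakis and Daskalakis (2024) showed that a diffusion model can be trained exactly from noisy samples. Among denoisers whose score is a gradient, ambient score matching plus a consistency loss is minimized only by the posterior mean. Existing proofs reach the levels below the data noise either through a uniqueness theorem for a nonlinear PDE, or by identifying the law of the learned process through a change of measure. We give a proof that needs neither. After one application of Itô's formula, the argument is calculus. We write down a positive solution of the heat equation, integrate it twice against the same cutoff, and read off its Fourier transform. We assume no growth bound, normalizability or moments.

## 1 Introduction

Diffusion models are usually trained on clean samples, which in many applications are costly, private or unavailable. Noisy samples can always be made noisier, so they supervise the denoiser above their own noise level. Generating clean samples also requires the denoiser below that level, where there is nothing to regress on.

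Daras et al. (2024) close this gap by asking the model to agree, on average, with its own later predictions. Their main theorem (Theorem 3.4, stated formally as Theorem A.6) says that this recovers the optimal denoiser at every level. The hard part is uniqueness, which they import from Daras et al. (2023). A second proof of uniqueness was recently given by Kruse et al. (2026). This paper contributes the following:

i. We give a short, self-contained proof of the theorem. Once consistency is written as a differential equation, the rest is one explicit formula and one lemma proved by integration by parts. We never determine the law of the learned sampler or construct a clean distribution for it.

ii. We need no integrability hypothesis on the learned score. The imported theorem assumes that this score comes from a probability density, whereas the objective only constrains it to be a gradient. Here the existence of the density is a conclusion.

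iii. We start from the loss as written, which tests consistency only at almost every pair of nearby times and only along the model's own samples.

## 2 Background and Related Work

Let $X_0\sim p_0$ in $\mathbb R^d$, and let $B$ be an independent Brownian motion. Fix a continuous, strictly increasing schedule $\sigma_t$ on $[0,T]$ with $\sigma_0=0$. Put $X_t=X_0+B_{\sigma_t^2}$. For $t>0$ its density $p_t$ is smooth and positive. The training data are samples of $X_{t_n}$ for one $t_n\in(0,T)$.

### 2.1 Background on denoisers and their samplers

A *denoiser* is a map $h:\mathbb R^d\times[0,T]\to\mathbb R^d$ that is continuous for $t>0$. Its *score* is $s(x,t)=(h(x,t)-x)/\sigma_t^2$. The optimal denoiser is $h^*(x,t)=\mathbb E[X_0\mid X_t=x]$, with $h^*(x,0)=x$. Differentiating the Gaussian convolution $p_t$ under the integral gives Tweedie's formula,

$$h^*(x,t)=x+\sigma_t^2\,\nabla\log p_t(x).\tag{2.1}$$

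The *sampler* of $h$, started from $Y_a$ at time $a$, runs toward smaller times:

$$Y_t=Y_a+\int_t^a s(Y_r,r)\,\mathrm d\sigma_r^2+W_{\sigma_a^2-\sigma_t^2},\qquad t\le a,\tag{2.2}$$

where $W$ is a Brownian motion independent of $Y_a$. We use the time-reversal theorem on which diffusion sampling rests (Anderson, 1982; Haussmann and Pardoux, 1986): *the sampler of $h^*$, started from $Y_a\sim p_a$, has the law of $(X_t)_{0\le t\le a}$.*

### 2.2 Prior work on levels above the data noise

Noisier2Noise (Moran et al., 2020) learns a denoiser by predicting a noisy sample from a noisier one. Daras et al. (2024) do this at all levels $t>t_n$ at once, and justify it by applying Tweedie's formula twice. Kruse et al. (2026) view the same loss as a regression between two noisy views. For this easy half of the theorem we use the Gaussian regression behind Noisier2Noise, and we claim no novelty.

### 2.3 Prior work on levels below the data noise

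Daras et al. (2023, Theorem 3.2) use Itô's formula to turn consistency into a nonlinear PDE for the score; see also Lai et al. (2023). They take a density for the model at time zero, run the noising process from it, and check through the Fokker–Planck equation that its score solves the same PDE. They then appeal twice to uniqueness for that PDE. An additional analyticity argument lets them assume agreement with the true score only on an open set, which is not needed here.

Kruse et al. (2026, Theorem 3.1(1)) treat five noise models, including the Gaussian one. They assume that the predictions come from a density ratio satisfying their Assumption D.1, and they rescale this ratio so that it solves a linear equation. They then show that the learned process is a reweighting of a reference process, so that its backward transitions are the true noising kernels. Injectivity of these kernels identifies the marginals, and the Markov property identifies the whole process.

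Our proof shares its opening with these two. We also differentiate the consistency relation, and we also linearize it, using the substitution of Hopf (1950) and Cole (1951). The simplification is in what follows.

## 3 Method

This section states the results and outlines the argument. Complete proofs are in Appendix A.

### 3.1 Identifying the Optimal Denoiser for $\sigma_t>\sigma_{t_n}$

Put $\lambda_t=\sigma_{t_n}^2/\sigma_t^2$. With $t$ uniform on $(t_n,T]$, the ambient score matching loss is

$$J_{\mathrm A}(h)=\mathbb E\,\big\|(1-\lambda_t)\,h(X_t,t)+\lambda_tX_t-X_{t_n}\big\|^2 .$$

**Theorem 3.1 (Ambient Score Matching).** *The value $J_{\mathrm A}(h^*)$ is finite, and every denoiser $h$ satisfies*

$$J_{\mathrm A}(h)=J_{\mathrm A}(h^*)+\mathbb E\big[(1-\lambda_t)^2\,\|h(X_t,t)-h^*(X_t,t)\|^2\big].$$

**Proof Overview.** The target $X_{t_n}$ equals $(1-\lambda_t)X_0+\lambda_tX_t$ plus independent noise. Predicting it is therefore the same as predicting $X_0$.

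### 3.2 Identifying the Optimal Denoiser for $\sigma_t\le\sigma_{t_n}$

Fix $\epsilon>0$. Draw $t\sim\mathcal U(t_n,T]$, then $t'\sim\mathcal U(0,t)$, then $t''\sim\mathcal U[t'-\epsilon,t')$. Run the sampler of $h$ from $Y_t\sim p_t$. The consistency loss is

$$J_{\mathrm C}(h)=\mathbb E_{t,t',t''}\,\mathbb E\,\big\|h(Y_{t'},t')-\mathbb E[h(Y_{t''},t'')\mid Y_{t'}]\big\|^2 .$$

Draws with $t''<0$ may be discarded or moved to $0$; the proof covers both choices. We set $J_{\mathrm C}(h)=\infty$ if the expression is undefined, that is, if with positive probability the sampler explodes or the inner expectation fails to converge absolutely.

**Theorem 3.2 (Main Theorem; Daras et al., 2024).** *Consider the denoisers that satisfy*

- *(A1) $h(x,0)=x$ for all $x$;*
- *(A2) $s(\cdot,t)$ is the gradient of a scalar function for each $t>0$.*

*Among them, $h^*$ is the unique minimizer of $J=J_{\mathrm A}+J_{\mathrm C}$. Hence, if a family $\{h_\theta\}$ contains the minimizer, every $\theta^*$ minimizing $J$ subject to (A1) and (A2) satisfies*

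$$h_{\theta^*}(x,t)=\mathbb E[X_0\mid X_t=x]\qquad\text{for all }x\text{ and }t.$$

A conclusion about every $(x,t)$ requires some continuity, since $J$ cannot detect a change of $h$ at one positive time. Like both earlier proofs, ours differentiates $h$, so we first take $h\in C^{2,1}$ for $t>0$ (two continuous derivatives in $x$ and one in $t$). Appendix A.4 shows, by standard interior regularity, that this loses no generality.

**Intuition and Proof Overview.** A minimizer is consistent, and it is correct at some level $\tau>t_n$. By Itô's formula and (A2), consistency says that $\partial_ts$ is the gradient of $\frac12(\operatorname{div}s+\|s\|^2)$. We integrate this scalar down from the level where the truth is known:

$$q_t(x)=p_\tau(x)\exp\Big(-\frac12\int_t^\tau\big(\operatorname{div}s+\|s\|^2\big)(x,r)\,\mathrm dr\Big).\tag{3.1}$$

Here time is measured by variance, so that $\sigma_t^2=t$. The function $q$ is positive, has score $s$, solves the heat equation, and equals $p_\tau$ at time $\tau$. The following lemma then gives $q_t=p_t$. We write $\hat f(\xi)=\int f(x)e^{i\xi\cdot x}\,\mathrm dx$.

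**Lemma 3.3 (Running Heat Backward).** *Let $q\ge0$ be a $C^{2,1}$ solution of $\partial_tq=\frac12\Delta q$ on $\mathbb R^d\times(0,\tau]$ with $\int q_\tau=1$. Then every $q_t$ is integrable, and*

$$\hat q_t(\xi)=e^{(\tau-t)\|\xi\|^2/2}\,\hat q_\tau(\xi).$$

The only obstacle to taking Fourier transforms is that $q_t$ might be huge at infinity. But a nonnegative solution can lose heat from a large box only slowly. Thus $q_t$ cannot have more mass than $q_\tau$, whose mass is one.

## 4 Discussion and Other Related Work

The direction of time is what keeps the proof short. Going up from time zero, one must rule out heat arriving from infinity, which calls for a growth condition or a uniqueness theorem for positive solutions. Going down from $\tau$, the elementary inequality $\int q_t\le\int q_\tau$ is already the bound we need. As a by-product, (A1) is used only to fix the value of $h$ at $t=0$.

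The statement of Lemma 3.3 is classical. It follows from the representation theory of nonnegative solutions (Widder, 1944; Aronson, 1968), which we do not use. Without the sign condition it fails, by the construction of Tychonoff (1935). Our cutoff is a variant of the eigenfunction test of Kaplan (1963). Fourier inversion of Gaussian noise is the standard identifiability argument in deconvolution, and Lu et al. (2025) use it for diffusion models. What we add is the observation that (3.1) and this cutoff suffice for the whole continuation step.

## 5 Conclusions, Limitations and Future Work

We derived uniqueness in the theorem of Daras et al. (2024) from Itô's formula, integration by parts and uniqueness of Fourier transforms. The proof has three limitations. First, it is specific to Gaussian noise, unlike that of Kruse et al. (2026). Second, it keeps (A2), which networks do not enforce in practice. Finally, it concerns exact minimizers, and the factor $e^{(\tau-t)\|\xi\|^2/2}$ shows how strongly errors at high frequencies can be amplified. A quantitative version for approximate minimizers is a natural next step.

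## References

- Anderson, B. D. O. (1982). Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12.
- Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.
- Cole, J. D. (1951). On a quasi-linear parabolic equation occurring in aerodynamics. *Quart. Appl. Math.* 9.
- Daras, G., Dagan, Y., Dimakis, A. G., and Daskalakis, C. (2023). Consistent diffusion models: Mitigating sampling drift by learning to be consistent. *NeurIPS*. We follow the version at arXiv:2302.09057.
- Daras, G., Dimakis, A. G., and Daskalakis, C. (2024). Consistent diffusion meets Tweedie: Training exact ambient diffusion models with noisy data. *ICML*. arXiv:2404.10177.
- Haussmann, U. G., and Pardoux, E. (1986). Time reversal of diffusions. *Ann. Probab.* 14.
- Hopf, E. (1950). The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.* 3.
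- Kaplan, S. (1963). On the growth of solutions of quasi-linear parabolic equations. *Comm. Pure Appl. Math.* 16.
- Kruse, F., Baldassari, L., and Dokmanić, I. (2026). Learning clean generative processes from noisy measurements. arXiv:2610.42036.
- Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.
- Lai, C.-H., Takida, Y., Uesaka, T., Murata, N., Mitsufuji, Y., and Ermon, S. (2023). On the equivalence of consistency-type models: Consistency models, consistent diffusion models, and Fokker–Planck regularization. arXiv:2306.00367.
- Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.
- Lu, H., Wu, Q., and Yu, Y. (2025). Stochastic forward–backward deconvolution: Training diffusion models with finite noisy datasets. *ICML*. arXiv:2502.05446.
- Moran, N., Schmidt, D., Zhong, Y., and Coady, P. (2020). Noisier2Noise: Learning to denoise from unpaired noisy data. *CVPR*.
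- Tychonoff, A. (1935). Théorèmes d'unicité pour l'équation de la chaleur. *Mat. Sbornik* 42.
- Widder, D. V. (1944). Positive temperatures on an infinite rod. *Trans. Amer. Math. Soc.* 55.

## A Theoretical Results

We relabel time by variance, so that $\sigma_t^2=t$. The random times in $J$ are then no longer uniform. This is harmless, because we only use that a set of times of full probability is dense in its range, and relabeling preserves density.

### A.1 Preliminaries

**Proof of Lemma 3.3.** For every compactly supported $\phi\in C^2(\mathbb R^d)$, integration by parts gives

$$\frac{\mathrm d}{\mathrm dt}\int q_t\,\phi=\frac12\int q_t\,\Delta\phi .\tag{A.1}$$

Let $\chi_R(x)=\prod_{j=1}^d\cos^3(x_j/R)$ on the cube $\|x\|_\infty\le\pi R/2$, and let $\chi_R=0$ outside. This function is $C^2$, takes values in $[0,1]$, and tends to $1$ pointwise as $R\to\infty$. Since $(\cos^3)''=6\cos\sin^2-3\cos^3$, it satisfies $\Delta\chi_R\ge-3dR^{-2}\chi_R$.

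First take $\phi=\chi_R$. By (A.1), the quantity $e^{3dt/(2R^2)}\int q_t\chi_R$ is nondecreasing in $t$, so $\int q_t\chi_R\le e^{3d\tau/(2R^2)}$. Fatou's lemma gives $\int q_t\le1$ for every $t$.

Now take $\phi=\chi_Re^{i\xi\cdot x}$ and integrate (A.1) over $[t,\tau]$. As $R\to\infty$, we have $\phi\to e^{i\xi\cdot x}$ and $\Delta\phi\to-\|\xi\|^2e^{i\xi\cdot x}$, pointwise and boundedly. We have just shown that $q$ is integrable on $\mathbb R^d\times[t,\tau]$, so dominated convergence gives

$$\hat q_\tau(\xi)-\hat q_t(\xi)=-\frac{\|\xi\|^2}{2}\int_t^\tau\hat q_r(\xi)\,\mathrm dr .$$

For fixed $\xi$ this is a scalar linear ODE, and its solution is the stated formula. ∎

### A.2 Identifying the Optimal Denoiser for $\sigma_t>\sigma_{t_n}$

**Proof of Theorem 3.1.** Fix $t>t_n$ and write $\lambda=t_n/t$. The centered Gaussian vector $N=B_{t_n}-\lambda B_t$ is uncorrelated with $B_t$, and hence independent of $(X_0,X_t)$. Since $X_{t_n}=(1-\lambda)X_0+\lambda X_t+N$, the vector inside the loss equals

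$$(1-\lambda)(h-h^*)(X_t,t)+\Big[(1-\lambda)\big(h^*(X_t,t)-X_0\big)-N\Big].$$

We have $h^*(X_t,t)-X_0=B_t-\mathbb E[B_t\mid X_t]$. So the bracket has mean zero given $X_t$, and its second moment is bounded uniformly in $t$. The first term is a function of $X_t$. Apply Pythagoras' theorem and average over $t$. If the first term is not square integrable, both sides of the claimed identity are infinite. ∎

### A.3 Identifying the Optimal Denoiser for $\sigma_t\le\sigma_{t_n}$

**Proof of Theorem 3.2.**

*Step 1: $h^*$ is a minimizer.* It satisfies (A1), and it satisfies (A2) by (2.1). For $0\le b<a$, the variables $X_0$ and $X_a$ are independent given $X_b$. The tower rule therefore gives

$$\mathbb E[h^*(X_b,b)\mid X_a]=h^*(X_a,a).$$

This expectation converges absolutely, because $\|X_0\|\le\|X_a\|+\|B_a\|$. By time reversal, $J_{\mathrm C}(h^*)=0$.

By Theorem 3.1, $h^*$ thus minimizes both terms of $J$. Any minimizer $h$ must then have $J_{\mathrm C}(h)=0$ and agree with $h^*$ almost everywhere on $\{t>t_n\}$, hence everywhere there by continuity. Fix such an $h$, satisfying (A1) and (A2) and of class $C^{2,1}$ for $t>0$.

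*Step 2: the differential form of consistency.* Since $J_{\mathrm C}(h)=0$, Fubini's theorem gives a starting time $\tau\in(t_n,T)$ at which the loss vanishes. Start the sampler from $Y_\tau\sim p_\tau$, and let $\mathcal F_a$ be generated by its path on $[a,\tau]$. Write $(b,b^+)$ for the $\epsilon$-window above $b$, cut off at $\tau$. By Fubini's theorem and the Markov property, for a dense set of $b\in(0,\tau)$,

$$h(Y_a,a)=\mathbb E[h(Y_b,b)\mid\mathcal F_a]\quad\text{a.s., for a dense set of }a\in(b,b^+).\tag{A.2}$$

Fix such $b$ and $a$, and condition on $Y_a$, which makes $h(Y_b,b)$ integrable. At a dense set of times $r\in(b,a)$, the continuous process $h(Y_r,r)$ is a conditional expectation of this one variable. Such conditional expectations are uniformly integrable, so the process is a martingale as $r$ decreases from $a$ to $b$. By Itô's formula, its drift is $\mathcal Lh(Y_r,r)$, where

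$$\mathcal L=-\partial_t+s\cdot\nabla+\tfrac12\Delta .$$

The drift is continuous and must vanish, so $\mathcal Lh(Y_b,b)=0$ almost surely.

The law of $Y_b$ has full support. Indeed, from any starting point, some continuous noise path steers (2.2) along the segment to any given target. By Grönwall's inequality, all uniformly nearby noise paths end near that target, and these paths have positive Wiener measure. Since the times $b$ are dense and $\mathcal Lh$ is continuous, $\mathcal Lh=0$ on $\mathbb R^d\times(0,\tau]$.

From $h=x+ts$ we get $\mathcal Lh=s-s+t\,\mathcal Ls$, so $\mathcal Ls=0$. By (A2) the Jacobian of $s$ is symmetric, which gives $(s\cdot\nabla)s=\frac12\nabla\|s\|^2$ and $\Delta s=\nabla\operatorname{div}s$. Therefore

$$\partial_ts=\tfrac12\nabla\big(\operatorname{div}s+\|s\|^2\big).\tag{A.3}$$

*Step 3: solving the equation.* Define $q>0$ by (3.1). Step 1 and (2.1) give $\nabla\log p_\tau=s(\cdot,\tau)$, so by (A.3),

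$$\nabla\log q_t=s(\cdot,\tau)-\int_t^\tau\partial_rs(\cdot,r)\,\mathrm dr=s(\cdot,t).$$

Thus $\nabla q=qs$. In particular $q$ is $C^{2,1}$, and

$$\partial_tq=\tfrac12\,q\,\big(\operatorname{div}s+\|s\|^2\big)=\tfrac12\operatorname{div}(qs)=\tfrac12\Delta q .$$

Since $q_\tau=p_\tau$, Lemma 3.3 applies and gives

$$\hat q_t(\xi)=e^{(\tau-t)\|\xi\|^2/2}\,\hat p_\tau(\xi)=\hat p_t(\xi).$$

The second equality holds because $X_\tau$ is $X_t$ plus independent $\mathcal N(0,(\tau-t)I)$ noise. Continuous integrable functions with the same Fourier transform are equal, so $q_t=p_t$ and $s(\cdot,t)=\nabla\log p_t$. By (2.1), $h=h^*$ for $0<t\le\tau$. Step 1 covers $t>\tau$, and (A1) covers $t=0$. ∎

### A.4 Extension to Denoisers That Are Only Continuous

We now check that a continuous minimizer is automatically $C^{2,1}$ for $t>0$. The argument is local, and it serves only to justify the use of Itô's formula.

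For continuous $s$, equation (2.2) is understood in the weak sense. Girsanov's theorem, applied on balls, shows that the sampler is unique in law up to explosion, is Markov, and has marginals of full support. So Step 1, equation (A.2) and the martingale property deduced from it hold unchanged.

Take $b$ as in (A.2) and an open ball $D$, and put $Q=D\times(b,b^+)$. We use three standard facts about the linear operator $\mathcal L$, whose coefficient $s$ is continuous on $\overline Q$ (Lieberman, 1996, Chapters IV and VII; Krylov, 1980, Section 2.10).

1. Given continuous data on the bottom and side of $Q$, there is $u\in C(\overline Q)$ with these boundary values such that $u\in W^{2,1}_{k,\mathrm{loc}}(Q)$ for all $k<\infty$ and $\mathcal Lu=0$ almost everywhere. In particular, $u$ is locally Hölder continuous.
2. Itô's formula holds for such $u$ along the sampler inside $Q$.
3. If $s$ is locally Hölder continuous in $Q$, then $u\in C^{2,1}(Q)$.

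Apply fact 1 to each coordinate, with the boundary values of $h$. Take $a$ as in (A.2). By fact 2, on the event $\{Y_a\in D\}$ the process $(h-u)(Y_r,r)$, stopped on leaving $Q$, is a bounded martingale. Its final value is zero, so $(h-u)(Y_a,a)=0$ almost surely on this event. Full support, density of the times $a$ and continuity give $h=u$ on $Q$.

Hence $h$, and with it $s$, is locally Hölder continuous in $Q$, and fact 3 gives $h\in C^{2,1}(Q)$. These cylinders cover $\mathbb R^d\times(0,\tau)$, and $h=h^*$ is smooth for $t>t_n$. So the proof in Appendix A.3 applies to every continuous minimizer. ∎
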